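\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ARL}{\mathrm{ARL}}
\newcommand{\WADD}{\mathrm{WADD}}
\newcommand{\KL}{\mathrm{KL}}

\title{Minimax Change Detection Using Multi-Modal Data\\ with Known Marginals and Unknown Dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Quickest change detection is studied for multi-modal data. Each modality is an independent sequence with known, periodic, mutually absolutely continuous pre- and post-change laws. The dependence between the modalities is unknown and may vary with time and with the past. When no modality can be predicted from the past of the others, Lorden's minimax problem is solved exactly, for every period and every false alarm constraint. The optimal delay equals that of one least favorable joint law, and it is attained by a randomized recursive algorithm with a scalar state. No stochastic boundedness condition is needed. Three further results are proved under a second moment condition. In the same model, a CUSUM algorithm that adds clipped log likelihood ratios is minimax up to an additive constant. If the dependence may have arbitrary lags and the change affects every modality, one CUSUM per modality is optimal up to an additive constant, simultaneously for all periodic post-change joint laws that are independent over time. If the lags are bounded, fusion beats the best modality to first order whenever another modality has a larger R\'enyi divergence of some order; a partial converse is given.
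\end{abstract}

\noindent\textbf{Keywords:} Change detection, multi-modal data, unknown dependence, exact minimax optimality, count data

\section{Introduction}

Systems that monitor traffic, infrastructure, or public spaces usually draw on several kinds of data at once. Each kind can often be modeled well on its own. Their joint behavior is much harder to learn. One crowd can appear on a camera and also post on social media, and this link may change during the very event that is to be detected. Adding log likelihood ratios as if the modalities were independent can count the same evidence twice. Keeping only the best modality can waste evidence. In this paper, we determine how the modalities should be combined when their dependence is unknown.

The question comes from the work of Banerjee, Whipps, Gurram, and Tarokh \cite{source}. They reduced CCTV images and social media posts collected around a 5K run in New York City to counts of persons, vehicles, and posts. Each count sequence was modeled as an independent and periodically identically distributed (i.p.i.d.) process, that is, as independent variables whose laws repeat with a period $T$. The event was taken to double the person and post rates and to halve the vehicle rate. No joint law was fitted, and the test statistic was computed for each modality separately.

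We keep this model for each modality and allow any joint law. We ask for the smallest worst-case delay in the sense of Lorden \cite{lorden}. The contributions, and their relation to earlier work, are listed below.
\begin{enumerate}
\item For dependence with zero lag (Definition~\ref{def:model}), we solve the minimax problem exactly, for every period and every false alarm constraint. See Theorem~\ref{thm:exact}. Under a second moment condition, we also give a closed-form CUSUM algorithm that loses only an additive constant. See Theorem~\ref{thm:clip}.

\item Under the same moment condition, we study lagged dependence. With arbitrary lags, and a change that affects all modalities, separate statistics as in \cite{source} cannot be beaten by more than a constant under any i.p.i.d.\ post-change joint law. See Theorem~\ref{thm:bank}. With bounded lags, we give conditions on R\'enyi divergences under which fusion does or does not help. See Theorem~\ref{thm:lag}.

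\item For known laws, CUSUM is exactly optimal in the i.i.d.\ case \cite{moustakides} and first-order optimal in the i.p.i.d.\ case \cite{periodic}. For uncertain laws, the exact results in \cite{uvm}, \cite{unknownpost} assume stochastic boundedness. That assumption can fail here, even for two binary modalities. Results under weaker assumptions \cite{molloy}, and for Brownian sensors with correlated noise \cite{zrh}, are asymptotic.

\item The closest work is that of de Oliveira, Ishii, and Lin \cite{oil} on one-shot decisions under unknown correlation. For two hypotheses they show that the worst joint law is the Blackwell supremum of the sources \cite{br}. They also split a decision into binary comparisons and give each comparison to its best source. We use both ideas. Lorden's problem has a constraint for every change point and every history, and we handle these by making the remaining delay the state of the algorithm. This device is borrowed from dynamic contract theory \cite{ss}. Clipped likelihood ratios go back to Huber \cite{huber}. Theorem~\ref{thm:bank} is close in spirit to results on merging arbitrarily dependent e-values \cite{vw}, and the converse in Theorem~\ref{thm:lag} rests on \cite{mpst}.
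\end{enumerate}

\section{Analysis of a Count Example}\label{sec:example}

Let $Y^1$ indicate a person and $Y^2$ a vehicle in a frame. Suppose that the event moves $\Pp(Y^1=1)$ from $0.1$ to $0.2$, and $\Pp(Y^2=1)$ from $0.2$ to $0.1$. The Kullback--Leibler divergences of the two modalities are $0.044$ and $0.037$. The overlap $t=\Pp(Y^1=Y^2=1)\in[0,0.1]$ is unknown and can be different in every frame.

If $t=0$ throughout, the joint log likelihood ratio is $(Y^1-Y^2)\log 2$ and the divergence is $0.1\log 2=0.069$. The optimal rule is then a CUSUM: a counter that starts at $0$, moves by $Y^1-Y^2$, is reflected at $0$, and stops at a level $N$. Its worst-case delay is $10(N-1+2^{-N})$, as computed in Section~\ref{sec:num}.

We will see that $t=0$ gives the least favorable joint law. The usual recipe of robust detection is to run the rule designed for that law. Here the recipe loses performance. If $t=0.1$ after the change, the counter moves only upward, with probability $0.1$ per frame, and its delay grows to $10N$. We will show that a different rule keeps the delay $10(N-1+2^{-N})$ for all overlaps, without raising the worst-case false alarm rate, and that the same is possible in general.

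\section{Mathematical Model and Problem Formulation}\label{sec:model}

We observe $Y_n=(Y_n^1,\dots,Y_n^M)$, $n\ge1$, with coordinates in standard Borel spaces. The pre- and post-change laws of $Y_n^m$ are $P_n^m$ and $Q_n^m$. They are known, have period $T$ in $n$, and are equivalent (mutually absolutely continuous). We write
\[
\ell_n^m=\log\frac{dQ_n^m}{dP_n^m},\qquad I^m=\frac1T\sum_{n=1}^T\KL(Q_n^m\|P_n^m).
\]
A joint law with prescribed marginals is called a coupling.

To allow randomization, the data are interleaved with variables $U_n$, in the order $U_0,Y_1,U_1,Y_2,\dots$. Each $U_n$ is uniform on $[0,1]$ and independent of everything before it. Let $\F_n=\sigma(U_0,Y_1,\dots,Y_n,U_n)$, with $\F_n$ trivial for $n<0$. A rule is a stopping time $\tau\ge1$ for this filtration.

\begin{definition}\label{def:model}
Let $L\in\{0,1,\dots,\infty\}$ be a lag and $\gamma\in\{1,2,\dots,\infty\}$ a change point. The class $\M_\gamma^L$ consists of the laws of the process with the following property. For all $n$ and $m$, given
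\[
Y_1^m,\dots,Y_{n-1}^m,\qquad U_0,\dots,U_{n-1},\qquad \F_{n-1-L},\qquad\text{and also }\F_{\gamma-1}\text{ if }n\ge\gamma,
\]
the variable $Y_n^m$ has law $P_n^m$ if $n<\gamma$ and law $Q_n^m$ if $n\ge\gamma$.
\end{definition}

Thus each modality alone follows the i.p.i.d.\ change point model. There are two cases.
\begin{enumerate}
\item \textit{Zero lag}: Given the past, $Y_n$ may have any coupling of the stated marginals. The coupling can depend on $n$, on $\gamma$, and on the whole history.
\item \textit{Positive lag}: A modality may also be predictable from the last $L$ samples of the others, as when posts trail a crowd. For $L=\infty$, the pre-change sequences are coupled in an arbitrary way. Conditioning on $\F_{\gamma-1}$ means that normal data do not foretell the anomalous samples of a modality.
\end{enumerate}

The mean time to false alarm and Lorden's delay are taken in the worst case:
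\[
\ARL_L(\tau)=\inf_{\M_\infty^L}\E[\tau],\qquad
\WADD_L(\tau)=\sup_{\gamma<\infty}\ \sup_{\M_\gamma^L}\ \operatorname{ess\,sup}\E[(\tau-\gamma+1)^+\mid\F_{\gamma-1}].
\]
For $\beta\ge1$, the problem is to find
\begin{equation}\label{eq:problem}
J_L(\beta)=\inf\{\WADD_L(\tau):\ \ARL_L(\tau)\ge\beta\}.
\end{equation}
If $M=1$, each class contains one law and \eqref{eq:problem} is the ordinary Lorden problem.

\begin{definition}
A rule $\tau$ is exactly minimax if $\ARL_L(\tau)\ge\beta$ and $\WADD_L(\tau)=J_L(\beta)$.
\end{definition}

The exact result needs no further assumption. The other results use the condition
\begin{equation}\tag{S}\label{eq:S}
\E_{Q_n^m}[(\ell_n^m)^2]<\infty\quad\text{for all }n,m.
\end{equation}
Constants $C,C_1,\dots$ depend only on the marginal laws, and on $L$ in Section~\ref{sec:lag}.

\section{Algorithms for Anomaly Detection}

\subsection{The Least Favorable Joint Law}

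We fix a time slot and drop the index $n$. For equivalent laws $P,Q$ with log likelihood ratio $\ell$, write $P\phi=\int\phi\,dP$ and define
\begin{align*}
R(z)&=\max\{P\phi:\ 0\le\phi\le1,\ Q\phi=z\}, && z\in[0,1],\\
r(y)&=\min_z\,[z+e^y(1-R(z))]=Q(\ell\le y)+e^yP(\ell>y), && y\in\mathbb R.
\end{align*}
Thus $R$ is an ROC curve and $r(y)$ is a Bayes risk at the threshold $y$. The function $R$ is continuous, concave, and increasing, with $R(0)=0$, $R(1)=1$, and $R(z)<1$ for $z<1$. We use Blackwell's theorem \cite{blackwell}: for two such pairs, $R\ge\tilde R$ holds if and only if $r\le\tilde r$, and if and only if one Markov kernel maps $P$ to $\tilde P$ and $Q$ to $\tilde Q$. The first pair is then said to dominate the second.

Let $R^m,r^m$ belong to modality $m$, and let $R^*$ be the least concave majorant of $\max_mR^m$. The next lemma is due to \cite{br}, \cite{oil} for finite alphabets. We prove the form that we need.

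\begin{lemma}\label{lem:lf}
(a) There are equivalent couplings $P^*$ of $(P^m)$ and $Q^*$ of $(Q^m)$ whose curve is $R^*$. Their Bayes risk is $r^*=\min_mr^m$.

(b) There are tests $\phi_z$ with values in $[0,1]$, jointly measurable in $z$ and the observation, such that $Q\phi_z=z$ and $P\phi_z=R^*(z)$ for all couplings $P$ of $(P^m)$ and $Q$ of $(Q^m)$.
\end{lemma}

\begin{proof}
If $R^*(z)=R^m(z)$ for some $m$, take the first such $m$. Let $\phi_z$ be the Neyman--Pearson test attaining $R^m(z)$, a nonincreasing function of $\ell^m$. The remaining $z$ form countably many open intervals on which $R^*$ is affine. On each, interpolate linearly between the tests at the endpoints. Every $\phi_z$ is then a sum of functions of single modalities, so its mean does not depend on the coupling. This proves (b).

For (a), consider the pair on $[0,1]$ whose pre-change distribution function is $R^*$ and whose post-change law is uniform. These laws are equivalent, since $R^*$ is continuous, concave, and below $1$ on $[0,1)$. Their curve is $R^*$, so Blackwell's theorem gives a kernel from this pair to each $(P^m,Q^m)$. Apply the $M$ kernels independently to the same input, and let $P^*,Q^*$ be the output laws. Their curve is at most $R^*$. It is also concave and at least every $R^m$, so it equals $R^*$. Finally, passing to the concave majorant does not change the minimum that defines $r$.
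\end{proof}

We call the model with independent observations of laws $P_n^*$ before the change and $Q_n^*$ after it the starred model. Its expectations, Lorden delay, and optimal delay are denoted by $\E^*_\gamma$, $\WADD^*$, and $J^*(\beta)$. Its laws belong to $\M_\gamma^0$, so $J_0(\beta)\ge J^*(\beta)$.

\subsection{Exactly Minimax Algorithm for Zero Lag}

Fix a target delay $D\ge1$. The state of the algorithm is a budget $d\in[0,D]$: the mean number of further samples it may use if the change has occurred.

Let $\mathcal Z$ be the set of nonincreasing right-continuous functions $z:(0,D)\to[0,1]$, and put $c(z)=1+\int_0^Dz(u)\,du$. Let $\mathcal C$ be the set of concave, nondecreasing, Lipschitz functions on $[0,D]$ that vanish at $0$. For $f\in\mathcal C$ define
\begin{equation}\label{eq:bellman}
(\B_nf)(d)=\max_{z\in\mathcal Z:\ d\le c(z)\le D}\ \frac{d}{c(z)}\left[1+\int_0^Df'(u)\,R_n^*(z(u))\,du\right].
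\end{equation}

\begin{lemma}\label{lem:op}
The maximum in \eqref{eq:bellman} is attained by a Borel function of $d$. The operator $\B_n$ maps $\mathcal C$ into $\mathcal C$ and is monotone. Also, $\|\B_nf-\B_ng\|_\infty\le\|f-g\|_\infty$ and $(\B_nf)(d)\le d\,(1+f(D))$.
\end{lemma}

\begin{proof}
The set $\mathcal Z$ is compact in $L^1$. The constraint is closed in $(d,z)$ and is met by $z\equiv(D-1)/D$, and the objective is continuous. A Borel maximizer therefore exists \cite[Prop.~7.33]{bs}.

The integral in \eqref{eq:bellman} equals $\E f(H)$, where $H\in[0,D]$ has $\Pp(H>u)=R_n^*(z(u))$. This gives monotonicity in $f$ and both inequalities.

For concavity, let $z_i$ be feasible for $d_i$, $i=1,2$, and let $d=\sum a_id_i>0$ be a convex combination. Put $p_i=d_i/c(z_i)$, $p=\sum a_ip_i$, and $z=\sum a_ip_iz_i/p$. Then $c(z)=d/p\in[d,D]$. By concavity of $R_n^*$, the objective at $(d,z)$ is at least the corresponding combination of the two objectives.

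Finally, let $z$ be feasible for $d$ and let $d'>d$. If $c(z)\ge d'$, keep $z$. Otherwise move $z$ toward the constant $1$ until $c(z)=d'$. In both cases the objective does not decrease. So $\B_nf$ is nondecreasing, and the linear bound makes it Lipschitz.
\end{proof}

Set $V_n^0=0$ and $V_{n-1}^k=\B_nV_n^{k-1}$. These functions increase with $k$ and have period $T$ in $n$. Let $V_n$ be their limit; we show below that $V_n\in\mathcal C$. The rule $\tau_D$ starts from $d_0=D$ and repeats the following for $n=1,2,\dots$.
\begin{enumerate}
\item Let $z_n$ be the maximizer in $(\B_nV_n)(d_{n-1})$, and let $c_n=c(z_n)$.
\item If $U_{n-1}>d_{n-1}/c_n$, stop and set $\tau_D=n-1$.
\item Otherwise observe $Y_n$ and, using the tests of Lemma~\ref{lem:lf} for slot $n$, set
\begin{equation}\label{eq:update}
d_n=\int_0^D\phi_{n,z_n(u)}(Y_n)\,du.
\end{equation}
\end{enumerate}
Since $c_1=D$, we have $\tau_D\ge1$. In \eqref{eq:update}, each piece $du$ of the budget is kept or dropped by the modality best suited to that decision. The modalities are allowed to contradict each other.

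\begin{theorem}\label{thm:exact}
Let $L=0$. For every $D\ge1$, we have $\WADD_0(\tau_D)\le D$ and
\[
\ARL_0(\tau_D)=V_0(D)=\max\{\E_\infty^*[\tau]:\ \WADD^*(\tau)\le D\}.
\]
For every $\beta\ge1$, we have $J_0(\beta)=J^*(\beta)$, and $\tau_D$ with $D=J^*(\beta)$ is exactly minimax.
\end{theorem}

\begin{proof}
\textit{Step 1: Performance of the recursion.} Let $f_0,\dots,f_k\in\mathcal C$ satisfy $f_{n-1}=\B_nf_n$. Run the algorithm up to time $k$ with $f_n$ in place of $V_n$. Call its stopping time $\tau$, and set $d_n=0$ for $n>\tau$. Let $\G_n=\sigma(\F_{n-1},Y_n)$, with $\G_0$ trivial. By construction,
\begin{equation}\label{eq:cont}
\Pp(\tau\ge n\mid\G_{n-1})=d_{n-1}/c_n.
\end{equation}

Take any law in $\M_\gamma^0$. For $\gamma\le n\le k$, Lemma~\ref{lem:lf}(b) gives $\E[d_n\mid\F_{n-1}]=(c_n-1)\one\{\tau\ge n\}$. By \eqref{eq:cont}, $\E[c_n\one\{\tau\ge n\}\mid\G_{n-1}]=d_{n-1}$. Summing over $n$, we get
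\begin{equation}\label{eq:delay}
\sum_{n=\gamma}^k\Pp(\tau\ge n\mid\F_{\gamma-1})=c_\gamma\one\{\tau\ge\gamma\}-\E[d_k\mid\F_{\gamma-1}]\le D.
\end{equation}

Now take any law in $\M_\infty^0$. The derivative $f_n'$ is nonincreasing. Hence, among functions $\chi:(0,D)\to[0,1]$ with integral $d_n$, the indicator of $(0,d_n)$ maximizes $\int f_n'\chi$. On $\{\tau\ge n\}$ this gives
\[
f_n(d_n)\ge\int_0^Df_n'(u)\,\phi_{n,z_n(u)}(Y_n)\,du.
\]
Given $\F_{n-1}$, the right side has mean $\int f_n'R_n^*(z_n)$ under every coupling. Using \eqref{eq:cont} and the choice of $z_n$,
\[
\E\big[\one\{\tau\ge n\}+f_n(d_n)\mid\G_{n-1}\big]\ge(\B_nf_n)(d_{n-1})=f_{n-1}(d_{n-1}).
\]
Summing over $n$, we get
\begin{equation}\label{eq:arl}
\E[\tau\wedge k]+\E f_k(d_k)\ge f_0(D).
\end{equation}

\textit{Step 2: Passing to the limit.} Let $\tau$ be any rule with $\WADD^*(\tau)\le D$, and let $N=\lceil2D\rceil$. Given $\F_n$ and a change at $n+1$, Markov's inequality shows that $\tau\le n+N$ with probability at least $1/2$. The pre- and post-change laws of $N$ consecutive samples are equivalent, and there are only $T$ phases. So, without a change, the same event has conditional probability at least some $\kappa>0$ that depends only on $D$ and the marginals. Thus
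\begin{equation}\label{eq:tail}
\Pp_\infty^*(\tau>jN)\le(1-\kappa)^j,\qquad j\ge0.
\end{equation}

Apply Step 1 with $f_n=V_n^{k-n}$ and a forced stop at time $k$. Then \eqref{eq:delay}, \eqref{eq:arl}, and \eqref{eq:tail} give $V_0^k(D)\le N/\kappa$. Shifting the time origin gives the same bound for every $V_n^k$. By Lemma~\ref{lem:op}, $V_n\in\mathcal C$. The convergence is uniform by Dini's theorem, so $V_{n-1}=\B_nV_n$.

Now apply Step 1 with $f_n=V_n$ and let $k\to\infty$. From \eqref{eq:delay}, $\WADD_0(\tau_D)\le D$. Under a law in $\M_\infty^0$ with $\E\tau_D<\infty$, we have $\E V_k(d_k)\le(N/\kappa)\Pp(\tau_D\ge k)\to0$. So \eqref{eq:arl} gives $\ARL_0(\tau_D)\ge V_0(D)$.

\textit{Step 3: Converse.} Let $\WADD^*(\tau)\le D$, and put $e_n=\E_{n+1}^*[(\tau-n)^+\mid\F_n]\in[0,D]$. All starred laws have the same null sets on $\F_n$. Fix $k$ and let $f_n=V_n^{k-n}$. We show by backward induction that
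\begin{equation}\label{eq:ind}
\E_\infty^*[(\tau\wedge k-n)^+\mid\F_n]\le f_n(e_n).
\end{equation}
This is clear for $n=k$. Assume it for $n$. At time $n-1$, both sides vanish on $\{\tau<n\}$. On $\{\tau\ge n\}$, put $z(u)=\Pp_n^*(e_n>u\mid\F_{n-1})$. Then $z\in\mathcal Z$ and
\[
c(z)=1+\E_n^*[e_n\mid\F_{n-1}]=e_{n-1}.
\]
Given the past, $\{e_n>u\}$ is a randomized test based on $Y_n$. By Lemma~\ref{lem:lf}(a), $\Pp_\infty^*(e_n>u\mid\F_{n-1})\le R_n^*(z(u))$. So the left side of \eqref{eq:ind} at time $n-1$ is at most
\[
1+\E_\infty^*[f_n(e_n)\mid\F_{n-1}]\le1+\int_0^Df_n'(u)R_n^*(z(u))\,du\le(\B_nf_n)(e_{n-1}).
\]
This proves \eqref{eq:ind}. Taking $n=0$ and $k\to\infty$ gives $\E_\infty^*\tau\le V_0(D)$. The starred laws belong to $\M^0_\gamma$, so the first claim follows. Every starred rule with finite delay is therefore matched by some $\tau_D$ over the whole class, and $J_0=J^*$.

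\textit{Step 4: Attainment.} Let $D=J^*(\beta)$. Take rules $\sigma_i$ with $\E_\infty^*\sigma_i\ge\beta$ and $\WADD^*(\sigma_i)\le D_i$, where $D_i\downarrow D$. We must show that $V_0(D)\ge\beta$.

Suppose $D>1$. After each observation, also stop independently with probability $\eta_i=1-(D-1)/(D_i-1)$. The new delay is at most $1+(1-\eta_i)(D_i-1)=D$. The mean time to false alarm falls by at most $\eta_i\sum_jj\,\Pp_\infty^*(\sigma_i>j)$. This tends to $0$ by \eqref{eq:tail}, applied with $D_1$. Hence $V_0(D)\ge\beta$.

Suppose $D=1$. After a change, $\sigma_i$ survives a step with conditional probability at most $D_i-1$. Without a change, this probability is at most $\max_nR_n^*(D_i-1)\to0$. Hence $\beta=1\le V_0(1)$.
\end{proof}

The marginals need not be known exactly. Suppose that, given the past, $\ell_n^m(Y_n^m)$ is stochastically smaller than under $P_n^m$ before the change, and stochastically larger than under $Q_n^m$ after it. Each test in \eqref{eq:update} is a sum of nonincreasing functions of the $\ell_n^m$, so the bounds in Step 1 still hold. Thus $\tau_D$ is exactly minimax over this larger class. For Poisson counts, this covers post-change means that vary arbitrarily from sample to sample, as in \cite{source}, provided that each moves by at least a known amount in a known direction.

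The theorem does not follow from the joint stochastic boundedness condition of \cite{uvm}. Take finite alphabets with full support, and suppose that two different modalities are the unique minimizers of $r^m$ at two thresholds. This happens in Section~\ref{sec:example}. Under that condition, level sets of a single statistic would be minimax Bayes tests at both thresholds. By \cite[Theorem~1]{oil}, such a test depends only on the best modality when that modality is unique. Both tests are nonconstant, because their risks are below $\min(1,e^y)$. But nontrivial sets that depend on different coordinates cannot be nested.

\subsection{Algorithm for Arbitrary Lags}

For $L=\infty$, we compute one CUSUM statistic per modality and stop when any of them is large:
\[
W_n^m=(W_{n-1}^m)^++\ell_n^m(Y_n^m),\quad W_0^m=0,\qquad
\tau_b=\inf\{n\ge1:\ \max_mW_n^m\ge\log(2M\beta)\}.
\]
Let $Q=(Q_n)$ be a $T$-periodic sequence of couplings of the post-change marginals. Define $\WADD^Q$ like $\WADD_\infty$, using only laws under which $Y_n$ has law $Q_n$ given $\F_{n-1}$ for all $n\ge\gamma$.

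\begin{theorem}\label{thm:bank}
Assume \eqref{eq:S} and $I^m>0$ for all $m$. Then $\ARL_\infty(\tau_b)\ge\beta$. For every $\beta\ge1$, every rule $\tau$ with $\ARL_\infty(\tau)\ge\beta$, and every $Q$,
\[
\WADD^Q(\tau_b)\le\WADD^Q(\tau)+C.
\]
Also, $J_\infty(\beta)\sim\log\beta/\max_mI^m$ as $\beta\to\infty$. If $M=1$, then $J_\infty(\beta)\ge\log\beta/I^1-C$.
\end{theorem}

We need an overshoot bound of a standard type. It is stated for adapted increments so that it can be used again later.

\begin{lemma}\label{lem:over}
Suppose that, given the past, $\xi_j$ has mean $v>0$ and satisfies $\Pp(|\xi_j|>x)\le g(x)$, where $\int_0^\infty(1+x)g(x)\,dx<\infty$. For $a\ge0$, let $N$ be the first $j\ge1$ with $\xi_1+\dots+\xi_j\ge a$. Then $\E N-a/v$ is bounded above by a constant depending only on $v$ and $g$.
\end{lemma}

\begin{proof}
Choose $b>0$ with $\int_b^\infty g\le v/2$. Optional stopping for the increments $\xi_j\wedge b$ gives $\E N\le2(a+b)/v$. Restart this bound when the sum first comes within $x$ of $a$. It shows that the mean number of times $j<N$ at which the sum is within $x$ of $a$ is at most $2(x+b)/v$. A step taken from distance $t$ contributes at most $\int_t^\infty g$ to the mean overshoot. So the mean overshoot is at most $\int_0^\infty2(x+b)g(x)\,dx/v$. Wald's identity completes the proof.
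\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bank}]
Without a change, Ville's inequality for each modality and each starting time gives $\Pp(\tau_b\le n)\le n/(2\beta)$. Hence $\E\tau_b\ge\int_0^{2\beta}(1-x/(2\beta))\,dx=\beta$.

For the delay bounds, treat each period as one observation and replace $\tau$ by $\lceil\tau/T\rceil$. After rescaling time, this changes $\log\beta$ and the bounds below by constants. So let $T=1$.

\textit{Step 1: Reduction.} For i.i.d.\ data with law $Q$, define
\[
S_j^m=\sum_{i=1}^j\ell^m(Y_i^m),\quad S_j=\max_mS_j^m,\quad N(a)=\inf\{j\ge1:S_j\ge a\},\quad \Delta=\max_m\sup_{j\ge0}(-S_j^m).
\]
Each $e^{-S_j^m}$ is a martingale with mean one. So $Q(\Delta>x)\le Me^{-x}$ and $\E_Q\Delta\le M$. Let $\sigma\ge1$ be a finite stopping time, possibly randomized. Lemma~\ref{lem:over}, applied to the modality that leads at time $\sigma$, gives
\begin{equation}\label{eq:finish}
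\E_Q(N(a)-\sigma)^+\le C_1\big(1+\E_Q(a-S_\sigma)^+\big).
\end{equation}
In particular, $\E_QN(a+x)\le\E_QN(a)+C_1(1+x)$ for $x\ge0$. Clearly $\WADD^Q(\tau_b)\le\E_QN(\log(2M\beta))$. We will prove that, for $a\ge0$,
\begin{equation}\label{eq:claim}
\WADD^Q(\tau)\le\E_QN(a)-C_1(M+3)\quad\Longrightarrow\quad\ARL_\infty(\tau)\le C_2e^a.
\end{equation}
Taking $a=\log(\beta/(2C_2))$ then shows that
\begin{equation}\label{eq:lower}
\WADD^Q(\tau)\ge\E_QN(\log(2M\beta))-C\quad\text{whenever }\ARL_\infty(\tau)\ge\beta.
\end{equation}
The range $\beta<2C_2$ is covered by enlarging $C$.

\textit{Step 2: A pre-change law that imitates $Q$.} We generate the data in rounds. Suppose that $\tau$ has not stopped at the start of a round, and that its mean remaining time under $Q$, given the history, is at most $\WADD^Q(\tau)$. Call such a round active. Any other round consists of one sample from the product of the $P^m$.

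For an active round, consider auxiliary i.i.d.\ data $Y_1,Y_2,\dots$ with law $Q$. Let $\tau'$ be the remaining time of $\tau$ when it is continued on these data with auxiliary uniform variables. Let $X$ be an independent exponential variable of mean one, and put
\[
\sigma=\tau'\wedge\inf\{j\ge1:\ \min_mS_j^m<-X\}.
\]
Define measures on finite strings by
\[
\mu(\cdot)=\E_Q\big[e^{-S_\sigma};\ (Y_1,\dots,Y_\sigma)\in\cdot\,\big],\qquad
\nu^m(\cdot)=\E_Q\big[e^{-S_\sigma^m};\ (Y_1^m,\dots,Y_\sigma^m)\in\cdot\,\big].
\]
The law $e^{-\ell^m}dQ$ has $m$th marginal $P^m$. For i.i.d.\ data with this law, $S^m$ has negative drift, and $\sigma$ is at most the time at which $S^m$ falls below $-X$. By Wald's identity with truncated increments, the mean of $\sigma$ is at most a constant, which we write as $C_2/M$. Thus $\nu^m$ is the law of an i.i.d.\ $P^m$ sequence cut at a randomized stopping time of mean at most $C_2/M$.

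Since $S_\sigma\ge S_\sigma^m$, the $m$th marginal $\mu^m$ of $\mu$ satisfies $\mu^m\le\nu^m$. Let $|\mu|$ be the total mass of $\mu$. With probability $|\mu|$, draw the round from $\mu/|\mu|$. Otherwise, draw the $M$ strings independently from $(\nu^m-\mu^m)/(1-|\mu|)$, and pad them to the longest length with fresh $P^m$ samples. Before padding, string $m$ has law $\nu^m$. So the round has mean length at most $C_2$.

Whatever the history, row $m$ of a round followed by fresh $P^m$ samples is an i.i.d.\ $P^m$ sequence. This is the strong Markov property. By induction, the same holds for any finite number of rounds, and hence for all rounds together. The argument remains valid given the whole sequence $(U_n)$, because a round uses only those $U_n$ that precede it. The resulting law is therefore in $\M_\infty^\infty$.

Following this law up to any fixed time $n$, and $Q$ afterward, gives a law that is counted in $\WADD^Q$. So, almost surely, every round that starts before $\tau$ stops is active.

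\textit{Step 3: Probability of an alarm in an active round.} Let $F$ be the conditional distribution function of $\tau'$ given the auxiliary data. The value $F(j)$ depends only on $Y_1,\dots,Y_j$, and it is the probability that the real rule stops within $j$ steps on those data. Given the data, $F(\tau')$ is stochastically at least uniform, so $\E_Q[-\log F(\tau')]\le1$. Also, $\sigma=\tau'$ when $X\ge\Delta$. The probability $p$ of an alarm in the round therefore satisfies
\[
p\ge\E_Q\big[e^{-S_\sigma}F(\sigma)\big]\ge\E_Q\exp\big(-S_{\tau'}-\Delta+\log F(\tau')\big).
\]
Since $e^x\ge x^+$, we obtain
\[
pe^a\ge\E_Q(a-S_{\tau'})^+-M-1.
\]
Under the hypothesis of \eqref{eq:claim}, inequality \eqref{eq:finish} gives $\E_Q(a-S_{\tau'})^+\ge M+2$. Hence $p\ge e^{-a}$, and $\E\tau\le C_2\sum_{i\ge0}(1-e^{-a})^i=C_2e^a$. This proves \eqref{eq:claim} and the main inequality.

By the strong law, $N(a)/a\to1/\max_mI^m$ almost surely. Fatou's lemma and \eqref{eq:lower} give the first-order lower bound on $J_\infty$. Lemma~\ref{lem:over}, applied to the best modality, gives the matching upper bound. For $M=1$, Wald's identity gives $\E_QN(a)\ge a/I^1$, and the last claim follows.
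\end{proof}

\subsection{A Closed-Form Algorithm for Zero Lag}

Assign each threshold $y\in\mathbb R$ to the first modality $m_n(y)$ that minimizes $r_n^m(y)$. Clip each log likelihood ratio to the thresholds assigned to it, and add the results:
\begin{equation}\label{eq:clip}
Z_n=\sum_{m=1}^M\int_0^{\ell_n^m(Y_n^m)}\one\{m_n(y)=m\}\,dy.
\end{equation}
The integrals are signed. Define
\[
W_n=W_{n-1}^++Z_n,\quad W_0=0,\qquad\tau_c=\inf\{n\ge1:\ W_n\ge\log\beta\},
\]
and
\begin{equation}\label{eq:info}
I_n^*=\int_{\mathbb R}\Big[\min(1,e^y)-\min_mr_n^m(y)\Big]dy,\qquad I^*=\frac1T\sum_{n=1}^TI_n^*.
\end{equation}

\begin{theorem}\label{thm:clip}
Assume \eqref{eq:S} and $I^*>0$. Then $I_n^*=\KL(Q_n^*\|P_n^*)$. For every $\beta\ge1$, we have $\ARL_0(\tau_c)\ge\beta$ and
\[
\frac{\log\beta}{I^*}-C\le J_0(\beta)\le\WADD_0(\tau_c)\le\frac{\log\beta}{I^*}+C.
\]
\end{theorem}

\begin{proof}
Drop the index $n$. For any pair, $r(y)=\E_Q\min(1,e^{y-\ell})$ is the distribution function of $\ell-X$ under $Q$, where $X$ is an independent exponential variable of mean one (see \cite{mpst}). The function $\min(1,e^y)$ is the distribution function of $-X$. Hence
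\begin{equation}\label{eq:kl}
\KL(Q\|P)=\int_{\mathbb R}[\min(1,e^y)-r(y)]\,dy,
\end{equation}
and the first claim follows from Lemma~\ref{lem:lf}(a).

Outside a countable set, $r'(y)=e^yP(\ell>y)$ and $r(y)-r'(y)=Q(\ell\le y)$. If $m=m(y)$, the nonnegative function $r^m-r^*$ vanishes at $y$, so the two derivatives agree there when they exist. Put $\chi(y)=\one\{\ell^{m(y)}>y\}$ and $\ell^*=\log(dQ^*/dP^*)$. For all couplings $P,Q$ and almost all $y$, we conclude that
\begin{equation}\label{eq:tails}
\E_P\chi(y)=P^*(\ell^*>y),\qquad\E_Q\chi(y)=Q^*(\ell^*>y).
\end{equation}
In particular, the starred pair satisfies \eqref{eq:S}.

By \eqref{eq:clip}, $Z=\int(\chi(y)-\one\{y<0\})\,dy$. So $\chi(y)-\one\{y<Z\}$ has integral zero. Its product with $e^y-e^Z$ is nonnegative, and integrating this product gives $e^Z\le\int e^y\chi(y)\,dy$. With \eqref{eq:tails}, we obtain
\begin{equation}\label{eq:two}
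\E_Pe^Z\le\E_{P^*}e^{\ell^*}=1,\qquad\E_QZ=\KL(Q^*\|P^*),\qquad\text{for all couplings }P,Q.
\end{equation}

Let $\Lambda_0=0$ and $\Lambda_n=(1+\Lambda_{n-1})e^{Z_n}$, so that $\Lambda_n\ge e^{W_n}$ for $n\ge1$. By \eqref{eq:two}, $\Lambda_n-n$ is a supermartingale under every law in $\M_\infty^0$. Optional stopping gives $\E\tau_c\ge\beta$.

After the change, the sum of the $Z_n$ over a full period has conditional mean $TI^*$. Its absolute value is at most $\sum_{n,m}|\ell_n^m|$. So Lemma~\ref{lem:over} applies with $g(x)=\sum_{n,m}Q_n^m(|\ell_n^m|>x/(MT))$ and gives the upper bound. For the lower bound, view the starred model as a single modality and use the last claim of Theorem~\ref{thm:bank}.
\end{proof}

By \eqref{eq:info} and \eqref{eq:kl}, fusion in slot $n$ gives more information than every single modality exactly when no modality dominates all the others in that slot.

Suppose that the affected batch or the post-change parameter is unknown, with $K$ candidates as in \cite{source}, each satisfying the assumptions of the theorem. Run one statistic $W_n$ per candidate, with threshold $\log(K\beta)$. Summing the processes $\Lambda_n$ gives the false alarm bound. The delay for each candidate is then within a constant of the minimax delay for that candidate alone.

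\subsection{Algorithm for Bounded Lags}\label{sec:lag}

Let modality $1$ have the largest $I^m$, and fix another modality $m$. Choose an integer $q$ with $qT\ge L$, and divide time into windows of $b+2q$ periods. In each window, keep all samples of modality $1$ and the middle $b$ periods of modality $m$. Treat the two blocks as two modalities of one observation, and apply $\tau_c$ to the sequence of windows.

For real $s\ne0,1$, define
\[
\rho^m(s)=\frac1{s(s-1)}\sum_{n=1}^T\log\E_{P_n^m}e^{s\ell_n^m}\in[0,\infty].
\]
Set $\rho^m(1)=TI^m$ and $\rho^m(0)=\sum_n\KL(P_n^m\|Q_n^m)$. Up to positive factors, these are the R\'enyi divergences over one period, in both directions.

\begin{theorem}\label{thm:lag}
Assume \eqref{eq:S}, $M\ge2$, and $I^1=\max_mI^m$.

(a) If $\rho^m(s)>\rho^1(s)$ for some $m$ and some $s\ne0,1$, then for every finite $L$,
\[
\limsup_{\beta\to\infty}J_L(\beta)/\log\beta<1/I^1.
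\]

(b) Suppose that all $\ell_n^m$ are bounded and that $\rho^1(s)>\rho^m(s)$ for all real $s$ and all $m\ne1$. Suppose also that, for each $m\ne1$, the one-period log likelihood ratios of modalities $1$ and $m$ have different essential suprema and different essential infima. Then $|J_L(\beta)-\log\beta/I^1|\le C$ for all sufficiently large $L$ and all $\beta\ge1$.
\end{theorem}

\begin{proof}
(a) Choose $b$ with $b\rho^m(s)>(b+2q)\rho^1(s)$. By Jensen's inequality, a Markov kernel cannot increase $\rho(s)$. So the block of modality $1$ does not dominate the block of modality $m$. By Blackwell's theorem, continuity of $r$, and \eqref{eq:kl}, the information \eqref{eq:info} of a window exceeds $(b+2q)TI^1$.

Consider a window that starts at time $t+1$. The samples kept in earlier windows end at time $t$ for modality $1$, and by time $t-L$ for modality $m$. The new block of modality $m$ starts no earlier than $t+L+1$. By Definition~\ref{def:model}, each new block has its nominal product law given the earlier kept samples. If $t+1\ge\gamma$, this remains true when we also condition on $\F_{\gamma-1}$. Thus \eqref{eq:two} holds conditionally for the windows. The false alarm and delay arguments for $\tau_c$ in Theorem~\ref{thm:clip} now apply and prove (a).

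(b) Under these hypotheses, \cite[Theorem~1]{mpst} states that, for all large $b$, the pair formed by $b$ periods of modality $1$ dominates the pair formed by $b$ periods of modality $m$. Fix one $b$ that works for all $m$. In successive blocks of $b$ periods, generate the other modalities from modality $1$ through the corresponding kernels. If $L\ge bT$, and $\gamma$ is infinite or starts a block, the resulting law is in $\M_\gamma^L$.

The blocks form an i.i.d.\ change point model whose log likelihood ratio is that of modality $1$. View it as a single modality and apply the last claim of Theorem~\ref{thm:bank} to $\lceil\tau/(bT)\rceil$. This gives $J_L(\beta)\ge\log\beta/I^1-C$. The CUSUM of modality $1$ gives the reverse bound, by Lemma~\ref{lem:over}.
\end{proof}

\section{Numerical Results and Conclusions}\label{sec:num}

We return to the example of Section~\ref{sec:example}. The curve $R^*$ has corners at $(0.1,0.2)$ and $(0.8,0.9)$, which identifies $t=0$ as the least favorable law. Formula \eqref{eq:clip} gives $Z=(Y^1-Y^2)\log2$. So $\tau_c$, with its threshold set to $N\log2$, is the counter described there.

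The update \eqref{eq:update} suggests one modification. When the counter is at $j$ and $Y^1=Y^2=1$, raise it by one with probability $1/(2^{j+1}-1)$. To check this rule, put
\[
\delta_j=10\sum_{i=j+1}^N(1-2^{-i}),\qquad\alpha_j=10\sum_{i=j+1}^N(2^i-1).
\]
After the change, the mean increment of $\delta$ from any state $j<N$ is $-1$ for every overlap $t$. Before the change, the mean increment of $\alpha$ is $-1+10t(2^j-1)\ge-1$. Hence
\[
\WADD_0=\delta_0=10(N-1+2^{-N}),\qquad\ARL_0=\alpha_0=10(2^{N+1}-N-2).
\]
In the starred model the rule is the CUSUM, which is optimal there \cite{moustakides}, \cite{ph}. The rule is therefore exactly minimax for $\beta=\alpha_0$. The unmodified counter has the same $\ARL_0$. The table compares their worst-case delays.

\begin{center}
\begin{tabular}{c|c|c|c}
$N$ & $\beta$ & Minimax delay $J_0(\beta)$ & Unmodified counter\\\hline
3 & 110 & 21.25 & 30\\
6 & 1200 & 50.16 & 60\\
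10 & 20360 & 90.01 & 100
\end{tabular}
\end{center}

Next, take $T=1$ and Poisson counts whose means change from $h\theta^m$ to $h\lambda^m$, where $h$ is the sampling interval. For $y\ne0$, only the count $1$ contributes to $\min(1,e^y)-r^m(y)$ at order $h$. Divided by $h$, this quantity tends to $(\lambda^m-e^y\theta^m)^+$ for $y>0$, and to $(e^y\theta^m-\lambda^m)^+$ for $y<0$. Its integral is $\lambda^m\log(\lambda^m/\theta^m)-\lambda^m+\theta^m$, both for $h>0$ and in the limit. By Scheff\'e's lemma the convergence holds in $L^1$, so
\[
\lim_{h\to0}\frac{I^*}{h}=\int_1^\infty\max_m(\lambda^m-k\theta^m)^+\frac{dk}{k}+\int_0^1\max_m(k\theta^m-\lambda^m)^+\frac{dk}{k}.
\]

Consider the changes assumed in \cite{source}. In this limit, persons and posts both double, and together they guarantee only as much information as the better of the two. The vehicle count halves, and its information is added in full. Moreover, for every $h$, the function $\rho^m(s)$ grows exponentially as $s\to+\infty$ for a doubling rate and as $s\to-\infty$ for a halving rate, and it tends to zero in the opposite direction. So Theorem~\ref{thm:lag}(a) applies for all positive baseline rates. Fusion improves the first-order delay for every bounded lag. By Theorem~\ref{thm:bank}, this gain is lost when the lag is unrestricted.

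We have not determined the exact first-order constant for $0<L<\infty$, or treated the cases left between the two parts of Theorem~\ref{thm:lag}. An exact solution under Pollak's criterion also remains open for this model.

\end{document}
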